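# IDENTIFICATION OF SYSTEM PARAMETERS WHEN THE NOISE MODEL CHANGES AT EVERY STEP: LOCAL VERSUS COUPLED FEEDBACK IN SENSOR NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ sensors observing stochastic regression models with a common parameter matrix and a common moving average noise filter of known order. The filter is deterministic, unknown and uniformly invertible, and may otherwise change arbitrarily at every step. The regressors may come from unknown feedback. We assume bounded signals and coefficients, independent innovations with a constant unknown covariance, and a cooperative persistent excitation condition. Joint prediction error estimation then has asymptotic error $O(n^{-1/2})$. If the feedback may couple the sensors, no estimator improves this order in the worst case, so no finite network guarantees consistency. If the sensors run independent local loops, the error floor disappears at a finite network size. For every fixed $n\ge n_0$, where $n_0$ depends only on the constants in the assumptions, we construct a strongly consistent estimator whose error after $k$ steps is of order $(nk)^{-1/2}$. This order is optimal even for a known filter. Neither slow variation nor positive realness is required. The main tool is an exactly unbiased estimate of the whitening filter, obtained by propagating all minors of a Riccati recursion.

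**Key words.** cooperative identification, time-varying colored noise, closed-loop identification, strong consistency, incidental parameters, sensor network

**MSC codes.** 93B30, 93E12, 93A16

## 1. Introduction.

Under feedback, the regressors of a system are correlated with its past disturbances. Direct identification therefore needs a correct noise model, even when only the system parameters are of interest [6]. For a constant noise model, joint identification is well understood under strictly positive real (SPR) conditions [4, 9], and the excitation needed by stochastic gradient (SG) algorithms has recently been weakened [20].

For sensor networks with white noise, distributed least squares and SG algorithms were analyzed in [19, 7]. Gan, Yan, Chen, and Liu [8] treated moving average noise. They proved that a distributed extended SG algorithm identifies both the system and a constant SPR noise filter, and they posed time-varying colored noise as an open topic. The usual approaches to time variation give error bounds that depend on the size of the parameter increments [18], or assume smooth variation in rescaled time [3].

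This paper imposes no restriction on the speed of variation. Each step then brings new unknown coefficients and only $n$ new observations, so the noise model cannot be learned exactly. We ask whether the system parameters can still be. For bounded signals, a common uniformly invertible filter, independent innovations of constant covariance, and cooperative persistent excitation, the answer depends on how the loops are closed.

- Under arbitrary feedback, the optimal worst-case asymptotic error is of exact order $n^{-1/2}$ (Theorems 4.1 and 4.2). One bit broadcast to the controllers every three steps is enough to cause this floor.
- Under independent local feedback, a sufficiently large but fixed network identifies the system parameters almost surely, at the rate $(nk)^{-1/2}$ (Theorem 4.3). The local controllers may be unknown, nonlinear, time varying, different from each other, and scheduled on the noise filter.

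This is an incidental parameter problem in the sense of Neyman and Scott [12]. In panel models, feedback is known to obstruct identification [2]. Bonhomme, Jochmans, and Weidner [1] remove incidental parameter bias to any finite order when the likelihood is known, and their rate results require increasingly accurate nuisance estimates. Here the noise distribution is unknown, and the nuisance estimates do not become exact as $k$ grows. Moreover, the whitening filter depends nonlinearly on all past covariances. The bias must therefore be removed exactly.

Our construction uses three known ideas. Riccati recursions become linear in Grassmann or compound matrix coordinates [14, 13]. Determinants can remove the bias of matrix inversion [5]. Independent subsamples remove the bias of a square [11]. We combine these with a rotating schedule of sensors and a stabilizing term of mean zero. To our knowledge, the resulting unbiased filter and the contrast between the two kinds of feedback are new. Our assumptions on the signals are stronger than those of [8], and our estimators are not low-complexity recursions.

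Section 2 collects preliminaries, and section 3 describes the model and the algorithm. Section 4 presents the results, and section 5 proves the main theorem. Section 6 gives a closed-loop example, and section 7 concludes.

## 2. Preliminaries.

### 2.1. Matrix theory.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{col}\{\cdot\}$ for vertical stacking.

For a matrix $X$, let $\mathbf m(X)$ be the vector of all its minors $\det X[\mathsf a,\mathsf b]$, ordered by size. The first entry is the empty minor, which equals $1$. Put $\mathbf e=\mathbf m(0)$. Distinct minors share no monomial, so they are linearly independent polynomials. A linear map is therefore determined by its values on $\mathbf m(X)$, with $X$ ranging over any open set.

By the Laplace and Cauchy–Binet formulas, each minor of $G+LXR$ is a linear function of $\mathbf m(X)$ when $G,L,R$ are fixed. In particular, there is a polynomial matrix $U(X)$ such that
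$$\mathbf m(X+\Delta)=U(X)\mathbf m(\Delta),\qquad U(X)^{-1}=U(-X),\qquad \mathbf e^TU(X)=\mathbf e^T .$$

### 2.2. Stochastic processes.

**Lemma 2.1** (see [10]). *If $\|\sum_{t\in\mathcal I}\Xi_t\|_{L^4}\le\kappa|\mathcal I|^{1/2}$ for all finite integer intervals $\mathcal I$, then $\|\max_{j\le k}|\sum_{t\le j}\Xi_t|\|_{L^4}\le c\kappa\sqrt k$, with $c$ absolute. Consequently, by Borel–Cantelli along $k=2^j$, $\sum_{t\le k}\Xi_t=o(\sqrt{k\log k})$ almost surely (a.s.).*

**Lemma 2.2** (cf. [17]). *Let each vector $\Xi_t$ be a bounded function of finitely many of the independent variables $N_1,N_2,\dots$. Let $\Xi_t^{(u)}$ be obtained by replacing $N_u$ with an independent copy. Suppose that $\|\Xi_t-\Xi_t^{(u)}\|_{L^4}\le\kappa\lambda^{|t-u|}$ with $0<\lambda<1$. Then, for finitely many deterministic vectors $b_t$,*
$$\Big\|\sum_t b_t^T(\Xi_t-\mathbb E\Xi_t)\Big\|_{L^4}\le c_\lambda\kappa\Big(\sum_t\|b_t\|^2\Big)^{1/2}.$$

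*Proof.* The $u$th increment of the Doob martingale of the sum has $L^4$ norm at most $\kappa\sum_t\|b_t\|\lambda^{|t-u|}$. Apply Burkholder's inequality and Young's convolution inequality. ∎

**Lemma 2.3** (Dudley's bound, see [16, Theorem 8.1.6]). *Let $\Xi(z)$ be a continuous process on a compact subset of $\{z\in\mathbb R^D:\|z\|\le R\}$ containing $0$, with $\Xi(0)=0$. Suppose that $\Xi(z)-\Xi(z')$ has sub-Gaussian norm at most $\kappa\|z-z'\|$. Then $\sup_z|\Xi(z)|\le c\kappa R(\sqrt D+x)$ with probability at least $1-2e^{-x^2}$, with $c$ absolute.*

## 3. Problem formulation.

### 3.1. System description.

Sensor $i\in\mathcal V=\{1,\dots,n\}$ observes $y_k^i\in\mathbb R^d$ and $\phi_{k-1}^i\in\mathbb R^m$, where
$$y_k^i=\theta_0^T\phi_{k-1}^i+\epsilon_k^i,\qquad \epsilon_k^i=w_k^i+C_{k,1}w_{k-1}^i+\cdots+C_{k,r}w_{k-r}^i,\qquad k\ge1. \tag{3.1}$$
Here $w_k^i=0$ for $k\le0$, and we set $C_{k,j}=0$ for $j\ge k$. This is the model of [8] with time-dependent noise coefficients. The matrices $\theta_0$ and $C_{k,j}$ are deterministic and unknown.

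Write $\epsilon^i=\mathcal Cw^i$, where $\mathcal C$ is block lower triangular with identity diagonal blocks. Given $K\ge1$ and $\rho\in(0,1)$, let $\mathfrak C$ be the set of filters of this form that satisfy
$$\|C_{t,j}\|\le K,\qquad \|(\mathcal C^{-1})_{t,u}\|\le K\rho^{t-u}\quad(t\ge u).$$
For suitable $K$ and $\rho$, this set contains any given constant minimum phase filter. It also contains all sequences with $\sum_j\|C_{t,j}\|\le\rho_0$, for a given $\rho_0<1$, however irregular they are.

Estimators may use the data of all sensors. On a connected graph these data can be relayed with a delay equal to the diameter.

### 3.2. Identification algorithm.

Put $\epsilon_t^i(\theta)=y_t^i-\theta^T\phi_{t-1}^i$. For a group $\mathcal H\subset\mathcal V$, define
$$\hat\Gamma^{\mathcal H}_{t,j}(\theta)=\frac1{|\mathcal H|}\sum_{l\in\mathcal H}\epsilon^l_{t+j}(\theta)\epsilon_t^l(\theta)^T .$$

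The idea is simplest when $d=r=1$ and the innovations have unit variance. Then $\epsilon_t^l\epsilon_{t-1}^l$ is an unbiased estimate $\hat C_t$ of $C_{t,1}$. If three sensors other than $i$ supply these estimates in turn, the estimates are independent. Hence $\hat w_t^i=\epsilon_t^i-\hat C_t\hat w_{t-1}^i$ has conditional mean exactly $w_t^i$, given the noise of sensor $i$. In general, recovering the filter from covariances requires a nonlinear Riccati recursion, and this argument fails. We restore it by working with minors.

Let $E=[I_d,0]\in\mathbb R^{d\times rd}$, and let $S$ be the shift $\mathrm{col}\{x_1,\dots,x_r\}\mapsto\mathrm{col}\{x_2,\dots,x_r,0\}$. For $X=[P\;\;x]\in\mathbb R^{rd\times(rd+1)}$, put
$$\mathcal J(X)=\begin{bmatrix}EPE^T&EPS^T&Ex\\ SPE^T&SPS^T&Sx\end{bmatrix}.$$
For a matrix $M$ of this size, let $M\langle\mathsf a,\mathsf b\rangle$ be its minor with rows $\{1,\dots,d\}\cup(d+\mathsf a)$ and columns $\{1,\dots,d\}\cup(d+\mathsf b)$. By section 2.1, there is a unique matrix $T(G)$ such that
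$$[T(G)\mathbf m(X)]_{\mathsf a,\mathsf b}=(-1)^d\,(\mathcal J(X)-G)\langle\mathsf a,\mathsf b\rangle\quad\text{for all }X. \tag{3.2}$$
It is polynomial in $G$ and *affine in each row of $G$*. We use matrices of the form
$$G(\Gamma_0,\dots,\Gamma_r;\epsilon)=\begin{bmatrix}\Gamma_0&\gamma^T&\epsilon\\ \gamma&0&0\end{bmatrix},\qquad\gamma=\mathrm{col}\{\Gamma_1,\dots,\Gamma_r\}.$$
Let $\mathbf x$ be the coordinate map with $\mathbf x(\mathbf m([P\;\;x]))=Ex$.

Put $n_1=(2r+1)(r+1)d$, and fix $2n_1+1$ disjoint groups of $\nu=\lfloor n/(2n_1+1)\rfloor$ sensors each. One is the *target group* $\mathcal T$. The others form two *teams* of $n_1$ groups. Within a team, label the groups $\mathcal H(t,b)$, where $t$ is read modulo $2r+1$ and $1\le b\le(r+1)d$. Applying a permutation $\pi$ of $\mathcal V$ to these groups gives a *split*. Let $\mathrm{Av}_\pi$ denote the average over all permutations.

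**Algorithm 3.1.** The design constants are $\eta>0$, $\delta>0$, and an integer $p>r$.

*Step 1.* Let $(\check\theta_k,\check{\mathcal C})$ minimize $\sum_i\sum_{t\le k}\|(\mathcal C'^{-1}\epsilon^i(\theta))_t\|^2$ over $\|\theta\|\le K$ and $\mathcal C'\in\mathfrak C$, restricted to times $t\le k$. Let $\check\Sigma_k$ be the second moment matrix of the $nk$ minimizing residuals. Put $\check\vartheta_k=(\check\theta_k,1/\det\check\Sigma_k)$, with $1/0:=0$.

*Step 2.* Take a candidate $\vartheta=(\theta,s)\in\mathbb R^{md+1}$, a split, a team, and a target $i\in\mathcal T$. Let the $b$th row of $\hat G_t(\theta)$ be the $b$th row of
$$G\big(\hat\Gamma_{t,0}^{\mathcal H(t,b)}(\theta),\dots,\hat\Gamma_{t,r}^{\mathcal H(t,b)}(\theta);\epsilon_t^i(\theta)\big).$$
Starting from $\hat q_0=\mathbf e$, compute
$$\hat q_t=s\,T(\hat G_t(\theta))\hat q_{t-1}+\eta\,\mathbf e\,(1-\mathbf e^T\hat q_{t-1}). \tag{3.3}$$

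*Step 3.* Collect the following entries in one vector:
$$\mu_t^i(\vartheta)=\Big(\epsilon_t^i(\theta)-\mathbf x(\hat q_{t-1}),\;\;1-\mathbf e^T\hat q_{t-1},\;\;\big(\hat\Gamma_{t,j}^{\mathcal H(t,1)}(\theta)\big)_{r<j\le p}\Big). \tag{3.4}$$
Denote the vectors produced by the two teams by $\mu_t^{i,1}$ and $\mu_t^{i,2}$.

*Step 4.* Let $(\hat\theta_k,\hat s_k)$ minimize, over $\|\vartheta-\check\vartheta_k\|\le\delta$, the criterion
$$V_k(\vartheta)=\mathrm{Av}_\pi\frac1{\nu k}\sum_{t=1}^k\sum_{i\in\mathcal T}\mu_t^{i,1}(\vartheta)^T\mu_t^{i,2}(\vartheta).$$

Minimizers are chosen measurably, and $\hat\theta_k$ uses data up to time $k+p$. The three blocks in (3.4) estimate the innovation, test the value of $s$, and test the order of the noise model. The last term in (3.3) stabilizes the recursion without changing its mean at the true parameter.

## 4. The main results.

### 4.1. Assumptions.

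**Assumption 4.1.** The processes $\phi_k^i$ and $w_k^i$ are adapted to a filtration $\{\mathscr F_k\}$. For $k\ge1$, the vectors $w_k^1,\dots,w_k^n$ and $\mathscr F_{k-1}$ are mutually independent. Each $w_k^i$ has mean zero and the same unknown covariance $\Sigma\ge K^{-1}I_d$. Moreover, $\|w_k^i\|,\|\phi_k^i\|,\|\theta_0\|\le K$.

**Assumption 4.2.** $\mathcal C\in\mathfrak C$.

Let $\Phi_t$ be the matrix with rows $(\phi_t^i)^T$, and let $\Psi_t$ have rows $[(w_t^i)^T,\dots,(w_{t-r+1}^i)^T]$. Let $\Psi_t^\perp$ be the orthogonal projector onto the complement of the column space of $\Psi_t$ in $\mathbb R^n$.

**Assumption 4.3** (cooperative excitation). For a constant $\alpha>0$,
$$\liminf_{k\to\infty}\frac1{nk}\lambda_{\min}\Big(\sum_{t=0}^{k-1}\Phi_t^T\Psi_t^\perp\Phi_t\Big)\ge\alpha\quad\text{a.s.}$$

*Remark 4.1.* The projector discards the part of the regressors that a change in the current noise coefficients can imitate. Excitation of the extended regressor, as assumed in [8], is no longer sufficient. For example, let $d=m=r=1$ and $\phi_k^i=(-1)^kw_k^i$. Then $(\phi_k^i,w_k^i)$ is persistently exciting. Yet adding $h$ to $\theta_0$ and subtracting $(-1)^kh$ from $C_{k+1,1}$ leaves the data unchanged.

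**Assumption 4.4** (local feedback). The $n$ processes $\{(\phi_k^i,w_k^i)\}_{k\ge0}$ are mutually independent.

*Remark 4.2.* This holds if each controller uses only its own past, private randomness, and deterministic quantities, which may include $\mathcal C$. No stationarity or mixing of the regressors is assumed.

A constant is called *structural* if it depends only on $(d,m,r,K,\rho,\alpha)$. Below, $c$ denotes positive structural constants, and $c_p$ may also depend on $p$. Neither depends on $n$ or $k$.

### 4.2. Convergence results.

For arrays $f=(f_t^i)$ and $g=(g_t^i)$, put $\langle f,g\rangle_k=(nk)^{-1}\sum_{t\le k}\sum_i(f_t^i)^Tg_t^i$ and $\|f\|_k^2=\langle f,f\rangle_k$. By Assumption 4.3, a.s. for all large $k$ and simultaneously for all matrices $\tilde\theta$ and $B_{t,j}$,
$$\frac1{nk}\sum_{t\le k}\sum_i\Big\|\tilde\theta^T\phi_{t-1}^i-\sum_{j=1}^rB_{t,j}w_{t-j}^i\Big\|^2\ge\frac\alpha2\|\tilde\theta\|_F^2. \tag{4.1}$$

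Let $\omega_t$ be the maximum of $\|n^{-1}\sum_iw_u^i(w_v^i)^T-1_{\{u=v\}}\Sigma\|$ over all $u,v\ge1$ within distance $2p$ of $t$. These variables are bounded and finitely dependent, and $\mathbb E\omega_t^2\le c_p/n$. The strong law gives
$$\limsup_{k\to\infty}\bar\omega_k^2\le\frac{c_p}n\quad\text{a.s.},\qquad\text{where }\bar\omega_k^2=\frac1k\sum_{t\le k}\omega_t^2. \tag{4.2}$$

We first analyze Step 1 under arbitrary feedback.

**Theorem 4.1.** *Under Assumptions 4.1–4.3, almost surely,*
$$\limsup_{k\to\infty}\Big(\|\check\theta_k-\theta_0\|^2+\|\check\Sigma_k-\Sigma\|^2+\frac1k\sum_{t\le k}\sum_{j\le r}\|\check C_{t,j}-C_{t,j}\|^2\Big)\le\frac cn.$$

*Proof.* Represent a candidate $(\theta,\mathcal C')$ by the vector $z$ listing the entries of $\theta-\theta_0$ and of $k^{-1/2}(C'_{t,j}-C_{t,j})$, $t\le k$. Its dimension is at most $ck$, and $\|z\|\le c$. Put $\zeta^i(z)=\mathcal C'^{-1}\epsilon^i(\theta)-w^i$. Then
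$$(\mathcal C'\zeta^i)_t=(\theta_0-\theta)^T\phi_{t-1}^i+\sum_j(C_{t,j}-C'_{t,j})w_{t-j}^i, \tag{4.3}$$
so $\zeta_t^i(z)$ is $\mathscr F_{t-1}$-measurable.

Filters in $\mathfrak C$ and their inverses have norm at most $c$ on $\ell^2$ and $\ell^\infty$. The identity $\mathcal C'^{-1}-\mathcal C''^{-1}=\mathcal C'^{-1}(\mathcal C''-\mathcal C')\mathcal C''^{-1}$ therefore gives $\|\zeta(z)-\zeta(z')\|_k\le c\|z-z'\|$ on every sample path. By the conditional Hoeffding lemma, the increments of $\Xi(z)=\langle\zeta(z),w\rangle_k$ have sub-Gaussian norm at most $c\|z-z'\|/\sqrt{nk}$.

Apply Lemma 2.3 with $x=\sqrt k$ to the finitely many radii $2^j/\sqrt n$, $j\ge0$, needed to cover the candidates. By Borel–Cantelli, a.s. for all large $k$,
$$|\Xi(z)|\le c\big(\|z\|/\sqrt n+1/n\big)\quad\text{for all candidates }z. \tag{4.4}$$

By (4.1) and (4.3), $\|\theta-\theta_0\|\le c\|\zeta\|_k$. Using (4.3) again gives $\|(\mathcal C-\mathcal C')w\|_k\le c\|\zeta\|_k$. Put $\Delta_t^2=\sum_j\|C_{t,j}-C'_{t,j}\|_F^2\le c$, and define $\omega_t$ with $p=r$. For $t>r$,
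$$\frac1n\sum_i\|((\mathcal C-\mathcal C')w^i)_t\|^2\ge(K^{-1}-c\omega_t)\Delta_t^2\ge\frac{\Delta_t^2}{2K}-c\omega_t^2.$$
By (4.2), it follows that $\|z\|^2\le c\|\zeta(z)\|_k^2+c/n$ for all large $k$.

At the minimizer, $\|w+\zeta\|_k\le\|w\|_k$, so $\|\zeta\|_k^2\le2|\Xi(z)|$. With (4.4), this yields $\|z\|^2\le c\|z\|/\sqrt n+c/n$, and hence $\|z\|^2\le c/n$. Finally, $\|\check\Sigma_k-\Sigma\|\le c\|\zeta\|_k+o(1)\le c\|z\|+o(1)$. ∎

The next theorem shows that this bound on the system parameters has the optimal order.

**Theorem 4.2.** *Let $d=m=r=1$, $K=8$, and $\rho=1/2$. There is an absolute constant $\alpha>0$ with the following property. For every $n\ge2$ and every sequence of estimators $\theta_k^*$ based on the outputs and regressors of all sensors, there are a system and a feedback law satisfying Assumptions 4.1–4.3 for which*
$$P\Big(\limsup_{k\to\infty}|\theta_k^*-\theta_0|\ge\frac1{2\pi\sqrt n}\Big)\ge\frac12 .$$

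*Proof.* Let the innovations be i.i.d. with density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Their variance is $\sigma^2=1/3-2/\pi^2>1/8$. Since $\int((\sqrt f)')^2=\pi^2/4$,
$$\int\sqrt{f(x-h)f(x+h)}\,dx\ge1-\pi^2h^2/2. \tag{4.5}$$

*Construction.* Put $\tau=1/(\pi\sqrt n)$, and divide time into blocks of length three. In each block choose signs $a,b\in\{\pm1\}$, and let the three noise coefficients be $0$, $\tau a$, and $b/2$. All regressors vanish except the vector $\Phi\in\mathbb R^n$ entering the third output. The stacked outputs of the block are
$$Y_1=W_1,\qquad Y_2=W_2+\tau aY_1,\qquad Y_3=\theta_0\Phi+W_3+\tfrac b2Y_2-\tfrac\tau2abY_1 .$$
Given $Y_1$, the density of $Y_2$ is $f_a(y)=\prod_if(y_i-\tau aY_{1,i})$. Once $Y_2$ is observed, draw a bit $J$ that equals $1$ with probability $\min(f_1,f_{-1})(Y_2)/f_a(Y_2)$. Define two families of systems, indexed by $\pm$, by
$$\theta_0=\pm\tau/2,\qquad\Phi=\pm J\,ab\,Y_1 .$$
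Assumptions 4.1 and 4.2 hold for every deterministic choice of the signs.

*Excitation.* By the Cauchy–Schwarz inequality and (4.5),
$$P(J=1\mid W_1)=\int\min(f_1,f_{-1})\ge\frac12\Big(\int\sqrt{f_1f_{-1}}\Big)^2\ge\frac18 .$$
A block contributes $J\,\mathrm{dist}^2(W_1,\mathbb RW_2)$ to the sum in Assumption 4.3. The mean of this contribution is positive for every $n\ge2$. It is also at least $n\sigma^2/8-\sigma^2$, because the projection of $W_1$ on the independent line $\mathbb RW_2$ has mean square $\sigma^2$. The blocks are independent, so the strong law gives Assumption 4.3 with an absolute $\alpha$.

*Indistinguishability.* Now draw all signs independently and uniformly. When $J=0$, the two families produce the same data. When $J=1$, both give $Y_3=W_3+bY_2/2$, and they differ only in the sign of $\Phi$. Given $Y_1$, the joint density of $(a,Y_2)$ on $\{J=1\}$ is $\frac12\min(f_1,f_{-1})(Y_2)$. Thus, on this event, $a$ is uniform and independent of $(Y_1,Y_2,b,W_3)$. The two families therefore have the same data law.

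The two events $\{\limsup_k|\theta_k^*\mp\tau/2|<\tau/2\}$ are disjoint, so one has probability at most $1/2$ under this law. By Fubini's theorem, the same bound holds for some deterministic sign sequence in the corresponding family. ∎

The loops in this construction interact only through the bits $J$. Our main theorem shows that without such interaction there is no error floor.

**Theorem 4.3.** *There are structural constants $\eta,\delta,p,n_0,c$ such that the following holds under Assumptions 4.1–4.4. For every fixed $n\ge n_0$, Algorithm 3.1 satisfies*
$$\|\hat\theta_k-\theta_0\|=o\Big(\sqrt{\frac{\log k}{k}}\Big)\quad\text{a.s.},$$
*and, for every $x>0$,*
$$\limsup_{k\to\infty}P\big(\sqrt{nk}\,\|\hat\theta_k-\theta_0\|>x\big)\le\frac c{x^4}.$$

*Remark 4.3.* The order $(nk)^{-1/2}$ cannot be improved uniformly, even when $\mathcal C$ is known. Take $\mathcal C=I$, $\phi_k^i\equiv1$, and the density $f$ above. By (4.5), two parameters at distance $2/(\pi\sqrt{nk})$ give data laws with Hellinger affinity at least $1/2$.

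## 5. Proof of Theorem 4.3.

Put $s_0=1/\det\Sigma$ and $\vartheta_0=(\theta_0,s_0)$. The constants are chosen in the order $\eta,p,\delta,n_0$.

### 5.1. The Riccati recursion in minor coordinates.

Fix a sensor and omit its index. Put $g_t=\mathrm{col}\{C_{t+1,1},\dots,C_{t+r,r}\}$. Starting from zero, define
$$x_t=Sx_{t-1}+g_tw_t,\qquad P_t=SP_{t-1}S^T+g_t\Sigma g_t^T,\qquad X_t=[P_t\;\;x_t].$$
The $j$th block of $x_t$ is the part of $\epsilon_{t+j}$ generated by the innovations up to time $t$, and $P_t=\mathbb Ex_tx_t^T$. Let $\Gamma_{t,j}=\mathbb E\epsilon_{t+j}\epsilon_t^T$, which vanishes for $j>r$. Then
$$\epsilon_t=w_t+Ex_{t-1},\qquad\Gamma_{t,0}=\Sigma+EP_{t-1}E^T,\qquad\mathrm{col}\{\Gamma_{t,1},\dots,\Gamma_{t,r}\}=SP_{t-1}E^T+g_t\Sigma .$$
Set $G_t=G(\Gamma_{t,0},\dots,\Gamma_{t,r};\epsilon_t)$, $A_t=s_0T(G_t)$, and $q_t=\mathbf m(X_t)$. All these quantities are bounded by structural constants.

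**Lemma 5.1.** *On every sample path the following statements hold.*

(i) *$q_t=A_tq_{t-1}$. This identity holds for an arbitrary sequence $w_t$.*

(ii) *There are linear functionals $\beta_t$ of norm at most $c$ such that $\beta_t(A_tz)=\beta_{t-1}(z)$, $\beta_t(q_t)=1$, and $\beta_t(\mathbf e)\ge1$.*

(iii) *There are a structural $\eta\in(0,1)$ and norms $|\cdot|_t$ on complex vectors such that $c^{-1}\|z\|\le|z|_t\le c\|z\|$ and*
$$|(A_t-\eta\mathbf e\mathbf e^T)z|_t\le(1-\eta/2)|z|_{t-1}.$$

*Proof.* (i) Put $h_t=[g_t^T\;\;\Sigma^{-1}w_t]$. The identities above give
$$\mathcal J(X_{t-1})-G_t=L_t\begin{bmatrix}-\Sigma&0\\0&X_t\end{bmatrix}R_t,\qquad L_t=\begin{bmatrix}I&0\\g_t&I\end{bmatrix},\quad R_t=\begin{bmatrix}I&h_t\\0&I\end{bmatrix}. \tag{5.1}$$
The outer factors add multiples of the first $d$ rows and columns to the others, so they preserve every minor $\langle\mathsf a,\mathsf b\rangle$. Now (3.2) proves (i).

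(ii) Put $F_t=S-g_tE$. We first show that
$$\|F_t\cdots F_{u+1}\|\le c\rho^{t-u}. \tag{5.2}$$
Let $z_t=F_tz_{t-1}$ for $t>u$. Put $v_t=-Ez_{t-1}$ for $t>u$, and $v_t=0$ otherwise. Then $z_t=Sz_{t-1}+g_tv_t$, and hence $(\mathcal Cv)_t=-ES^{t-1-u}z_u$ for $t>u$. This vanishes for $t>u+r$. Assumption 4.2 gives $\|v_t\|\le c\rho^{t-u}\|z_u\|$, and (5.2) follows because $S^r=0$.

Next consider $\tilde A_t=U(-X_t)A_tU(X_{t-1})$. For a perturbation $\Delta$ of $X_{t-1}$, partition $\Delta'=L_t^{-1}\mathcal J(\Delta)R_t^{-1}$ as in (5.1). Direct multiplication gives
$$\Delta'_{22}=F_t\Delta\tilde F_t,\qquad\tilde F_t=\begin{bmatrix}F_t^T&-E^T\Sigma^{-1}w_t\\0&1\end{bmatrix}.$$
Whenever $\Omega=\Sigma-\Delta'_{11}$ is invertible, the Schur complement formula yields
$$\tilde A_t\mathbf m(\Delta)=s_0\det\Omega\cdot\mathbf m(\Delta^+),\qquad\Delta^+=\Delta'_{22}+\Delta'_{21}\Omega^{-1}\Delta'_{12}. \tag{5.3}$$

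As $\Delta\to0$, an entry of order $j$ on the right equals the corresponding minor of $F_t\Delta\tilde F_t$ plus $O(\|\Delta\|^{j+1})$. Minors of order $j$ are homogeneous of degree $j$. Thus $\tilde A_t$ is block upper triangular, and its $j$th diagonal block maps the order $j$ minors of $\Delta$ to those of $F_t\Delta\tilde F_t$.

By (5.2), the products $\tilde F_{u+1}\cdots\tilde F_t$ are bounded. By Cauchy–Binet, products of the $j$th diagonal blocks therefore have norm at most $c\rho^{j(t-u)}$. The off-diagonal blocks are bounded, so with $\rho_1=\sqrt\rho$,
$$\tilde A_t=\begin{bmatrix}1&b_t^T\\0&D_t\end{bmatrix},\qquad\|b_t\|\le c,\qquad\|D_t\cdots D_{u+1}\|\le c\rho_1^{t-u}.$$

Write $U(-X_t)z=\mathrm{col}\{\mathbf e^Tz,\psi_t(z)\}$, and define
$$\ell_t^T=\sum_{u>t}b_u^TD_{u-1}\cdots D_{t+1},\qquad\beta_t(z)=\mathbf e^Tz+\ell_t^T\psi_t(z)=\lim_{u\to\infty}\mathbf e^TA_u\cdots A_{t+1}z .$$
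These functionals are bounded and satisfy the two identities in (ii).

For the inequality, note that $U(-X_t)\mathbf e=\mathbf m(-X_t)$. Suppose that the square part of $\Delta$ is $-Q$ with $Q\ge0$, as it is for $\Delta=-X_t$. In (5.3), applied at any time $u$, we then have $\Omega=\Sigma+EQE^T$, so $s_0\det\Omega\ge1$. The square part of $\Delta^+$ is
$$-F_u(Q-QE^T\Omega^{-1}EQ)F_u^T\le0 .$$
Iteration gives $\mathbf e^TA_u\cdots A_{t+1}\mathbf e\ge1$, and hence $\beta_t(\mathbf e)\ge1$.

(iii) Put $\|\psi\|_{(t)}=\sup_{u\ge t}\rho_1^{t-u}\|D_u\cdots D_{t+1}\psi\|$. These norms are uniformly equivalent to the Euclidean norm, and $\|D_t\psi\|_{(t)}\le\rho_1\|\psi\|_{(t-1)}$. Define
$$|z|_t=|\beta_t(z)|+\sqrt\eta\,\|\psi_t(z)\|_{(t)}.$$
Let $z'=(A_t-\eta\mathbf e\mathbf e^T)z$, $\beta=\beta_{t-1}(z)$, and $\psi=\psi_{t-1}(z)$. Then
$$\beta_t(z')=\beta-\eta\beta_t(\mathbf e)(\beta-\ell_{t-1}^T\psi),\qquad\psi_t(z')=D_t\psi-\eta\psi_t(\mathbf e)(\beta-\ell_{t-1}^T\psi).$$
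Since $1\le\beta_t(\mathbf e)\le c$, for small $\eta$ we obtain
$$|z'|_t\le(1-\eta+c\eta^{3/2})|\beta|+(\rho_1+c\sqrt\eta)\sqrt\eta\,\|\psi\|_{(t-1)},$$
with $c$ independent of $\eta$. A sufficiently small structural $\eta$ proves (iii). ∎

### 5.2. Stability and exact unbiasedness.

Fix a split, a team, and a target $i$. Put
$$\xi_t=\sum_b\sum_{j=0}^r\big\|\hat\Gamma_{t,j}^{\mathcal H(t,b)}(\theta_0)-\Gamma_{t,j}\big\| .$$
The terms with index $(t,b)$ depend only on the innovations of $\mathcal H(t,b)$ during $[t-r,t+r]$. These sets of innovations are disjoint for distinct pairs $(t,b)$. Hence the $\xi_t$ are independent. By Hoeffding's inequality, $\|\xi_t\|_{L^{16}}\le c/\sqrt n$.

All quantities in Steps 2–4 are polynomials in $\vartheta$, and we extend them to complex $\vartheta$. For $\|\vartheta-\vartheta_0\|\le1$, the matrix multiplying $\hat q_{t-1}$ in (3.3) differs from $A_t-\eta\mathbf e\mathbf e^T$ by at most $c(\xi_t+\|\vartheta-\vartheta_0\|)$. Thus there is a complex ball $\mathbb B$ about $\vartheta_0$, of structural radius $\varepsilon_0$, on which its norm from $|\cdot|_{t-1}$ to $|\cdot|_t$ is at most
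$$a_t:=1-\eta/4+c\xi_t .$$

Put $\lambda=(1-\eta/8)^{1/2}$, and take $n_0$ so large that $\|a_t\|_{L^{16}}\le\lambda^2$. Define $Z_0=1$ and $Z_t=1+\lambda^{-1}a_tZ_{t-1}$. Independence and (3.3) give
$$\|Z_t\|_{L^{16}}\le\frac1{1-\lambda},\qquad a_{u+1}\cdots a_t\le\lambda^{t-u}Z_t,\qquad\sup_{\mathbb B}\|\hat q_t\|\le cZ_t. \tag{5.4}$$
Consequently $\sup_{\mathbb B}\|\mu_t^i\|\le c_pZ_{t-1}$. By Cauchy's estimates, the first and second derivatives of $\mu_t^i$ at $\vartheta_0$ satisfy a bound of the same form.

In the rest of this subsection, a prime means that the team's innovations at time $u$ have been resampled. This changes $\xi_t$ only for $|t-u|\le r$, so $\|Z_t-Z_t'\|_{L^{16}}\le c\lambda^{|t-u|}$. Hölder's inequality gives $\|Z_t^4-Z_t'^4\|_{L^4}\le c\lambda^{|t-u|}$. By Lemmas 2.2 and 2.1,
$$\limsup_{k\to\infty}\frac1k\sum_{t\le k}Z_t^4\le c\quad\text{a.s.} \tag{5.5}$$

For arrays that depend on the split, we extend our notation by
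$$\langle f,g\rangle_k=\mathrm{Av}_\pi\frac1{\nu k}\sum_{t\le k}\sum_{i\in\mathcal T}(f_t^i)^Tg_t^i .$$
This agrees with the earlier definition for arrays independent of $\pi$. There are finitely many splits, so almost sure statements hold for all of them simultaneously.

**Lemma 5.2.** *Let $f$ be a first or second partial derivative of $\mu^1$ at $\vartheta_0$. Then*
$$\|\langle f,\mu^2(\vartheta_0)\rangle_k\|_{L^4}\le\frac{c_p}{\sqrt{nk}},\qquad\langle f,\mu^2(\vartheta_0)\rangle_k=o\Big(\sqrt{\frac{\log k}k}\Big)\quad\text{a.s.}$$
*The same holds with the teams interchanged.*

*Proof.* Fix a split, and let $\mathscr G$ be generated by the entire histories of all loops outside team 2. By Assumption 4.4, the innovations of team 2 are independent of $\mathscr G$. At $\vartheta_0$, the vector $\mu_t^{i,2}$ depends on that team only through these innovations.

Given $\mathscr G$, all rows of all the matrices $\hat G_t(\theta_0)$ of team 2 are independent, and their means are the rows of $G_t$. Since $T$ is affine in each row, $\mathbb E[\hat q_t\mid\mathscr G]$ solves
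$$z_t=A_tz_{t-1}+\eta\mathbf e(1-\mathbf e^Tz_{t-1}),\qquad z_0=\mathbf e .$$
By Lemma 5.1(i), the solution is $q_t$. Since $\epsilon_t^i-\mathbf x(q_{t-1})=w_t^i$, we obtain the exact identity
$$\mathbb E\big[\mu_t^{i,2}(\vartheta_0)\mid\mathscr G\big]=(w_t^i,0,0). \tag{5.6}$$

Subtract the original and resampled recursions at $\vartheta_0$. By (5.4),
$$\|\hat q_t-\hat q_t'\|\le c\sum_{v\le t,\;|v-u|\le r}\lambda^{t-v}Z_t(\xi_v+\xi_v')Z'_{v-1}.$$
The last block of (3.4) depends only on innovations during $[t-r,t+p]$, and its $L^4$ norm is at most $c_p/\sqrt n$. Thus, conditionally on $\mathscr G$, Lemma 2.2 applies to $\mu_t^{i,2}(\vartheta_0)$ with $\kappa=c_p/\sqrt n$. The vectors $f_t^i$ are $\mathscr G$-measurable, and $\|f_t^i\|_{L^4}\le c_p$. Hence, for every interval $\mathcal I$,
$$\Big\|\sum_{t\in\mathcal I}(f_t^i)^T\big(\mu_t^{i,2}(\vartheta_0)-(w_t^i,0,0)\big)\Big\|_{L^4}\le c_p\sqrt{|\mathcal I|/n}.$$

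Differentiation removes $y_t^i$ from (3.4). So $f_t^i$ depends only on team 1 and on loop $i$ up to time $t-1$. By Assumptions 4.1 and 4.4, the terms $(f_t^i)^T(w_t^i,0,0)$, ordered first by $t$ and then by $i\in\mathcal T$, are martingale differences. Burkholder's inequality gives
$$\Big\|\frac1\nu\sum_{t\in\mathcal I}\sum_{i\in\mathcal T}(f_t^i)^T(w_t^i,0,0)\Big\|_{L^4}\le c_p\sqrt{|\mathcal I|/n}.$$
Average the first bound over targets, add the second, and average over splits. This proves the moment bound, and Lemma 2.1 gives the almost sure bound. ∎

### 5.3. Curvature of the criterion.

Away from $\theta_0$, the residuals of different groups have different laws. We compare both teams with one reference recursion. Put
$$\bar\Gamma_{t,j}(\theta)=\Gamma_{t,j}+\hat\Gamma_{t,j}^{\mathcal V}(\theta)-\hat\Gamma_{t,j}^{\mathcal V}(\theta_0).$$
For every $i\in\mathcal V$, define $\bar q_t^i$ and $\bar\mu_t^i$ by (3.3) and (3.4), with all group covariances replaced by $\bar\Gamma_{t,j}(\theta)$. These quantities do not depend on the split, and $\bar q_t^i(\vartheta_0)=q_t^i$. On $\mathbb B$ this recursion contracts by the factor $1-\eta/4\le\lambda$, so $\sup_{\mathbb B}\|\bar q_t^i\|\le c$.

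A dot will denote the derivative at $\vartheta_0$ in a real unit direction $(\dot\theta,\dot s)$.

**Lemma 5.3.** *Almost surely for all large $k$, for both teams and all directions, $\|\dot\mu-\dot{\bar\mu}\|_k\le c_pn^{-1/4}$.*

*Proof.* Put
$$\chi_t=\sum_b\sum_{j=0}^p\sup_{\mathbb B}\big\|\hat\Gamma_{t,j}^{\mathcal H(t,b)}(\theta)-\bar\Gamma_{t,j}(\theta)\big\|\le c_p .$$
Each coefficient of the quadratic polynomial $\hat\Gamma_{t,j}^{\mathcal H}-\hat\Gamma_{t,j}^{\mathcal V}$ is the error of a mean of $\nu$ bounded numbers sampled without replacement. Its mean square under $\mathrm{Av}_\pi$ is at most $c/n$, whatever the data are. Also $\|\hat\Gamma_{t,j}^{\mathcal V}(\theta_0)-\Gamma_{t,j}\|\le c\omega_t$. Hence $\mathrm{Av}_\pi\chi_t^4\le c_p(n^{-1}+\omega_t^2)$.

Subtracting the two recursions and using (5.4) gives
$$\sup_{\mathbb B}\|\mu_t^i-\bar\mu_t^i\|\le c\chi_t+cZ_{t-1}\sum_{u<t}\lambda^{t-u}\chi_u .$$
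By the Cauchy–Schwarz and Young inequalities, (4.2), and (5.5), the mean square of the right side over $t\le k$ and $\pi$ is eventually at most $c_pn^{-1/2}$. Cauchy's estimate transfers this bound to the derivatives. ∎

**Lemma 5.4.** *There are structural $p$, $c_0>0$, and $n_0$ such that, for $n\ge n_0$, a.s. for all large $k$ and all directions, $\|\dot{\bar\mu}\|_k\ge c_0$.*

*Proof.* In this proof, the constants $c$ do not depend on $p$.

*Step 1: a common filter.* Separate the minors that use the last column from those that do not. The latter evolve autonomously and do not involve $\epsilon^i(\theta)$. A determinant is linear in its last column. So the former obey a linear recursion with zero initial value, a transition matrix independent of $i$, and forcing linear in $\epsilon_t^i(\theta)$. This transition matrix is a diagonal block of the full block triangular one, so its products decay at least at rate $\lambda$.

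The first block of $\bar\mu^i$ therefore has the form
$$\bar w^i=(I-\mathcal M(\vartheta))\epsilon^i(\theta).$$
Here $\mathcal M$ is strictly block lower triangular, polynomial in $\vartheta$, and common to all sensors, with $\sup_{\mathbb B}\|\mathcal M_{t,u}\|\le c\lambda^{t-u}$. Lemma 5.1(i) gives $I-\mathcal M(\vartheta_0)=\mathcal C^{-1}$. Differentiation yields
$$\dot\epsilon^i=\mathcal C\dot{\bar w}^i+\mathcal Bw^i,\qquad\mathcal B=\mathcal C\dot{\mathcal M}\mathcal C,\qquad\dot\epsilon_t^i=-\dot\theta^T\phi_{t-1}^i. \tag{5.7}$$
The operator $\mathcal B$ is strictly block lower triangular, and $\|\mathcal B_{t,u}\|\le c\lambda^{t-u}$ by Cauchy's estimate. Put $\varrho_t^2=n^{-1}\sum_i\|(\mathcal C\dot{\bar w}^i)_t\|^2$. Then $k^{-1}\sum_{t\le k}\varrho_t^2\le c\|\dot{\bar\mu}\|_k^2$.

*Step 2: lags greater than $r$.* Define $Y_{t,v}=\sum_u\mathcal B_{t,u}\Sigma\,\mathcal C_{v,u}^T$ for $v<t$. Then $\|Y_{t,v}\|\le c\lambda^{t-v}$, and $\mathcal B_{t,u}\Sigma=\sum_{v\le u}Y_{t,v}((\mathcal C^{-1})_{u,v})^T$. By Assumption 4.2,
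$$\sum_{u<t-r}\|\mathcal B_{t,u}\|\le c\sum_{j=r+1}^p\|Y_{t,t-j}\|+c\lambda^p, \tag{5.8}$$
where terms with $t-j<1$ are omitted.

For $r<j\le p$, substitute (5.7) into
$$\dot{\bar\Gamma}_{t-j,j}=\frac1n\sum_i\big(\dot\epsilon_t^i(\epsilon_{t-j}^i)^T+\epsilon_t^i(\dot\epsilon_{t-j}^i)^T\big).$$
The terms containing $\mathcal C\dot{\bar w}$ contribute at most $c(\varrho_t+\varrho_{t-j})$. Among the other terms, those containing an innovation before time $t-2p$ contribute at most $c\lambda^p$. In the rest, replace the empirical covariances of the innovations by their means, at a cost of at most $c\omega_t$.

The first summand then gives $Y_{t,t-j}$. The second gives zero, because $\epsilon_t^i$ involves only times in $[t-r,t]$, while $(\mathcal Bw^i)_{t-j}$ involves only times before $t-j$. Thus
$$\|Y_{t,t-j}\|\le\|\dot{\bar\Gamma}_{t-j,j}\|+c(\varrho_t+\varrho_{t-j}+\omega_t+\lambda^p). \tag{5.9}$$
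Apply (4.1) with $\tilde\theta=-\dot\theta$ and $B_{t,j}=\mathcal B_{t,t-j}$. By (5.7)–(5.9),
$$\|\dot\theta\|_F\le cp\big(\|\dot{\bar\mu}\|_k+\bar\omega_k+\lambda^p\big). \tag{5.10}$$

*Step 3: the parameter $s$.* For any fixed sensor, differentiating the reference recursion gives
$$\dot{\bar q}_t=(A_t-\eta\mathbf e\mathbf e^T)\dot{\bar q}_{t-1}+(\dot s/s_0)q_t+v_t,\qquad\|v_t\|\le c\|\dot\theta\|_F .$$
Apply $\beta_t$ and sum over $t\le k$. By Lemma 5.1(ii), the terms $\beta_t(\dot{\bar q}_t)$ telescope, and they are bounded by Cauchy's estimate. The quantity $-\mathbf e^T\dot{\bar q}_{t-1}$ is the second block of $\dot{\bar\mu}_t^i$, which is the same for all $i$. Hence
$$|\dot s|\le c\big(\|\dot{\bar\mu}\|_k+\|\dot\theta\|_F+1/k\big).$$

The direction has unit length, so this bound and (5.10) give a structural $c_1$ with
$$1\le c_1p\big(\|\dot{\bar\mu}\|_k+\bar\omega_k+\lambda^p+1/k\big).$$
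Choose $p>r$ with $c_1p\lambda^p\le1/4$. By (4.2), we can then choose $n_0$ so that $c_1p(\bar\omega_k+1/k)\le1/4$ eventually. The lemma follows with $c_0=1/(2c_1p)$. ∎

### 5.4. Completion of the proof.

The integer $p$ is now structural. By Lemmas 5.3 and 5.4, after increasing $n_0$, we have $\langle\dot\mu^1,\dot\mu^2\rangle_k\ge3c_0^2/4$ a.s. for all large $k$ and all unit directions. Lemma 5.2 then gives, again eventually and uniformly in the direction,
$$\tfrac12\ddot V_k=\langle\dot\mu^1,\dot\mu^2\rangle_k+\tfrac12\langle\ddot\mu^1,\mu^2(\vartheta_0)\rangle_k+\tfrac12\langle\mu^1(\vartheta_0),\ddot\mu^2\rangle_k\ge\tfrac12c_0^2 .$$

By (5.4) and (5.5), $\sup_{\mathbb B}|V_k|\le c$ eventually. Cauchy's estimates bound the remainder of the second-order Taylor expansion by $c\|h\|^3$ for $\|h\|\le\varepsilon_0/2$. So there is a structural $\delta\le\varepsilon_0/4$ such that, a.s. for all large $k$ and all real $h$ with $\|h\|\le2\delta$,
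$$V_k(\vartheta_0+h)-V_k(\vartheta_0)\ge-\|\nabla V_k(\vartheta_0)\|\,\|h\|+\tfrac14c_0^2\|h\|^2. \tag{5.11}$$

By Theorem 4.1, a final increase of $n_0$ ensures that $\|\check\vartheta_k-\vartheta_0\|\le\delta$ eventually. The ball in Step 4 then contains $\vartheta_0$ and lies within distance $2\delta$ of it. At the minimizer, the left side of (5.11) is nonpositive. Therefore, a.s. for all large $k$,
$$\|\hat\theta_k-\theta_0\|\le4c_0^{-2}\|\nabla V_k(\vartheta_0)\| .$$
By Lemma 5.2, this gradient is $o(\sqrt{\log k/k})$ a.s., and its $L^4$ norm is at most $c/\sqrt{nk}$. Markov's inequality completes the proof of Theorem 4.3. ∎

## 6. A closed-loop example.

We verify the assumptions for loops with no external excitation. Let $d=m=r=1$, $|\theta_0|\le1/2$, and $|C_{k,1}|\le\rho<1$. Let the innovations be bounded and i.i.d., with mean zero and variance $\sigma^2>0$. Apply the feedback
$$\phi_k^i=\kappa_k^iy_k^i,\qquad\phi_0^i=0,$$
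with deterministic gains $|\kappa_k^i|\le1$. Suppose that the gains differ across sensors, in the sense that $n^{-1}\sum_i(\kappa_k^i-\bar\kappa_k)^2\ge v>0$, where $\bar\kappa_k$ is their mean. The loops are independent and their signals are bounded, so Assumptions 4.1, 4.2, and 4.4 hold.

Let $W_k=(w_k^i)_i$ and $H_k=\Phi_k-\bar\kappa_kW_k$, so that $\Psi_k^\perp\Phi_k=\Psi_k^\perp H_k$. Given $\mathscr F_{k-1}$, the mean of $\|H_k\|^2$ is at least $nv\sigma^2$. The sum $W_k^TH_k$ has conditional mean zero and conditional variance $O(n)$. Also $P(\|W_k\|^2<n\sigma^2/2)=O(1/n)$, and $\|H_k\|^2=O(n)$ always. The projection of $H_k$ on $W_k$ thus has conditional mean square $O(1)$, and
$$\mathbb E\big[\Phi_k^T\Psi_k^\perp\Phi_k\mid\mathscr F_{k-1}\big]\ge nv\sigma^2-O(1).$$
The martingale strong law gives Assumption 4.3 with $\alpha=v\sigma^2/2$ for all large $n$.

By Theorem 4.3, one finite network size suffices to identify $\theta_0$ for every such sequence of noise coefficients and gains. For constant noise models, identifiability through several different regulators is classical [15]. Here the regulators act simultaneously, and the noise model need never repeat.

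## 7. Concluding remarks.

Under Assumptions 4.1–4.3, a noise model that changes at every step leaves a worst-case error of order $n^{-1/2}$ when the feedback may couple the sensors. With independent local loops, a sufficiently large fixed network removes this error and attains the parametric rate. The reason is that other sensors can supply an unbiased whitening filter, although they cannot determine the filter itself.

Several questions remain open. We have not optimized $n_0$, and we do not know whether it can be made independent of the excitation level $\alpha$. The proof uses bounded signals, constant innovation covariance, and persistent excitation. Algorithm 3.1 also requires a nonconvex first step and an average over splits, so a recursive version with the computational cost of [8] would be of interest.
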